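# Differentially Private Covariance-Aware Mean Estimation in Polynomial Time: The Sample Complexity for Every δ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *covariance-aware mean estimation* under *differential privacy*. The task is to estimate the mean of a $d$-dimensional Gaussian to error $\alpha$ in the Mahalanobis norm of its unknown covariance. Exponential-time estimators need a number of samples nearly linear in $d$, while known polynomial-time estimators need about $\min\{d\log(1/\delta),d^2\}$. Let $L=\min\{d,\log(1/\delta)\}$. For every $\delta\ge0$ and $d^{-1/3}\le\varepsilon\le1$, we give a polynomial-time $(\varepsilon,\delta)$-private estimator with sample complexity

$$
\tilde O\left(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\Big(\frac{dL}{\varepsilon}\Big)^{2/3}+\frac{d^{6/7}L^{2/7}}{\varepsilon^{6/7}\alpha^{8/7}}\right).
$$

The first two terms are known to be necessary. We prove that the last two are necessary in polynomial time, up to a factor $d^{o(1)}$ and already at success probability $2/3$. This lower bound assumes the hardness of a planted vector problem, for which we prove a low-degree lower bound. For constant $\alpha$ and $\varepsilon$, the complexity is therefore nearly linear until $\delta=e^{-\sqrt d}$, and then rises to $d^{4/3}$ at pure privacy.

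## 1 Introduction

The Mahalanobis error $\|\Sigma^{-1/2}(\hat\mu-\mu)\|$ is the standard measure of accuracy for a multivariate mean. It does not depend on the units of the data, and it controls every linear contrast relative to that contrast's standard deviation. The sample mean attains error $\alpha$ from $O(d/\alpha^2)$ samples without any knowledge of $\Sigma$.

Differential privacy (Dwork et al., 2006) makes the covariance matter, because the noise in the output must follow the shape of the data. Releasing that shape privately is expensive. It can be avoided in exponential time, where $\tilde O(d/\alpha^2+d/(\alpha\varepsilon))$ samples suffice even for $\delta=0$ (Asi et al., 2023). Efficient estimators match this bound when $\delta$ is inverse polynomial, but lose up to a factor $d$ as $\delta$ decreases. The known computational lower bounds require a very small failure probability, so they do not explain this loss at ordinary confidence levels. We ask:

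> *How many samples does a polynomial-time private algorithm need to estimate a Gaussian mean in the norm of an unknown covariance?*

Efficient estimators have taken three routes:

1. Private preconditioning releases an estimate of $\Sigma$ and uses at least $d^{3/2}$ samples (Kamath et al., 2019).
2. Stable outlier removal keeps the covariance estimate hidden and uses about $d\log(1/\delta)$ samples (Brown et al., 2023; see also Kuditipudi et al., 2023).
3. Sum-of-squares exponential mechanisms reach $\delta=0$ and use about $d^2$ samples (Hopkins et al., 2023; Anderson et al., 2025).

Diakonikolas et al. (2024) suggested that certificates for sparse singular values might improve on the second route. We show that they do, and that they lead to the optimal rate. Our estimator scores a candidate mean by how well an affine function separates it from the data after $t$ points are discarded. We relax this score to a semidefinite program and compare its Gibbs measures directly with a Gaussian. The comparison is tight enough that $t$ only has to reach about $L/\varepsilon$, even when this is far below $d$.

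Our **contributions** are the following.

- We give one polynomial-time estimator for all $\delta\ge0$ (Algorithm 1, Proposition 3.1 and Theorem 3.1). For constant $\alpha,\varepsilon$, it improves the sample complexity from $dL$ to $d+(dL)^{2/3}$, up to logarithms.
- We prove a conditional lower bound at success probability $2/3$ (Theorem 3.2). It matches the upper bound in $d,\alpha,\varepsilon$ and $\delta$ whenever $\varepsilon\ge d^{-1/3}$ (Corollary 3.1).
- We give a fixed-degree certificate for the sparse singular values of a Gaussian matrix that loses only logarithmic factors (Lemma E.1).

### 1.1 Related work

**Private covariance-aware mean estimation.** Brown et al. (2021) obtained nearly linear sample complexity in exponential time; see also Liu et al. (2022). The best efficient bounds are

$$
\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{d\log(1/\delta)}{\varepsilon}\Big)
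\qquad\text{and}\qquad
\tilde O\Big(\frac{d^2}{\alpha^2}+\frac d{\alpha\varepsilon}\Big).
$$

The first is due to Brown et al. (2023). The second is due to Anderson et al. (2025) and holds for $\delta=0$.

Several parts of our estimator come from earlier work. Restricting an exponential mechanism to deep points, and protecting the restriction by propose-test-release (Dwork and Lei, 2009), is due to Brown et al. (2021). Our volume-ratio test resembles that of Amin et al. (2023). Sum-of-squares scores were introduced by Hopkins et al. (2022, 2023). Without trimming or clipping, our score is the dual form of Euclidean empirical likelihood (Owen, 2001).

**Sparse singular values.** Diakonikolas et al. (2024) certify that no $\eta$ fraction of $n$ Gaussian samples carries a constant share of the variance in any direction. For each $\nu>0$, their certificate takes time $n^{O(1/\nu)}$ and needs $n\gg\eta^2d^{2+\nu}$. We also start from a Schatten norm of centered terms. Removing the diagonal first lets us stop at the fourth power. We bound the resulting matrices by iterating a matrix moment inequality, a method developed systematically by Bandeira et al. (2025).

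**Computational lower bounds.** Georgiev and Hopkins (2022) showed that a private estimator with failure probability $\beta$ tolerates about $\min\{\log(1/\beta),\log(1/\delta)\}/\varepsilon$ corruptions. The lower bounds for our problem in Diakonikolas et al. (2024) and Anderson et al. (2025) rest on this connection, as does the one for Bayesian regression in Chen et al. (2026). In particular, the $d^2$ lower bound of Anderson et al. takes $\beta=2^{-\Omega(n)}$. Our reduction obtains the small probability from a hidden direction instead, in the spirit of packing arguments (Hardt and Talwar, 2010). Our planted problem is a moment-matched instance of the kind used by Diakonikolas et al. (2017, 2019, 2024). It is a skewed variant of the problem studied by Mao and Wein (2021).

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$. The letter $C$ and the symbols $\lesssim,\asymp$ involve only absolute constants. We put $\ell=\log(nB/\beta)$, where $B$ is the range parameter below and $\beta$ is the failure probability. The symbols $\lessapprox$ and $\tilde O$ hide a factor $(C\ell)^C$.

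## 2 Preliminaries

### 2.1 Privacy notions

Datasets in $(\mathbb R^d)^n$ are *neighbors* when one is obtained from the other by replacing a record.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. The case $\delta=0$ is *pure* privacy.

Iterating the definition shows that datasets differing in at most $j$ records satisfy

$$
\Pr[\mathcal A(X)\in E]\le e^{j\varepsilon}\big(\Pr[\mathcal A(X')\in E]+j\delta\big).\tag{1}
$$

Throughout, $\alpha,\varepsilon\in(0,1]$, $\beta\in(0,1/2]$, $\delta\in[0,1/3]$ and $L=\min\{d,\log(1/\delta)\}$.

### 2.2 Model and Assumptions

Privacy must hold for all datasets. Accuracy is required under the following model.

**Assumption 1** (Gaussian data). The records $x_1,\dots,x_n$ are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\|\mu\|\le B$ and $I\preceq\Sigma\preceq B^2I$ for a known integer $B\ge1$.

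Our upper bounds depend on $B$ only through $\log B$. The lower bound uses a testing problem.

**Definition 2.2** (Planted vector problem). Fix $\eta\in(0,1/24]$ and $p\in(0,1]$. Let $J\sim\mathrm{Bernoulli}(\eta)$, and let $\mathcal E$ be an independent standard exponential variable minus its mean. Set

$$
\xi=M\big(J(c-\mathcal E)-c\eta\big),
$$

with $c\in[1/2,1]$ and $M>0$ chosen so that $\mathbb E\xi^3=0$ and $\mathbb E\xi^2=p$. We observe $y_1,\dots,y_N\in\mathbb R^m$. Under the *null* law they are i.i.d. $\mathcal N(0,I)$. Under the *planted* law, $v$ is a uniform unit vector and

$$
y_i=S_vg_i+\xi_iv,\qquad S_v=I-(1-\sqrt{1-p})\,vv^\top,
$$

where the $g_i\sim\mathcal N(0,I)$ and the copies $\xi_i$ of $\xi$ are independent.

A suitable $c$ exists because $\mathbb E\xi^3/(\eta M^3)=c^3+3c-2-3\eta c(c^2+1)+2\eta^2c^3$ is negative at $1/2$ and positive at $1$. The two laws of $y_i$ agree in their first three moments. With probability $1-\eta$ we have $\xi=-\Delta$, where $\Delta=c\eta M$. Since $p=\eta M^2(1+c^2(1-\eta))$,

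$$
\eta M^2\le p\le2\eta M^2,\qquad \eta p/8\le\Delta^2\le\eta p.\tag{2}
$$

**Assumption 2** (Hardness of detection). Fix $\nu>0$ and any sequence of parameters with $m\to\infty$, $N\le m^{O(1)}$ and

$$
N\eta^2\ge1,\qquad Np^4/\eta^2\le m^{2-\nu}.\tag{3}
$$

No polynomial-time test distinguishes the two laws with advantage at least $1/2$ along this sequence. Tests may use real arithmetic and may have parameters hard-wired.

Assumption 2 is an unproved computational hypothesis, and only the lower bound uses it. For $p=1$, its threshold $N\approx\eta^2m^2$ is the one conjectured by Mao and Wein (2021) for symmetric sparse vectors. We do not know a reduction from their version to ours. Appendix G proves that polynomials of degree $m^{\Omega(1)}$ fail throughout the range (3).

## 3 Algorithm and Theoretical Guarantees

We start from a non-private score. For $a\in\mathbb R^{d+1}$ write $a(x)=a_0+\langle a_{1:d},x\rangle$, and let $\phi(u)=u+u^2/2$. If $\bar x$ and $\hat\Sigma$ are the sample mean and covariance, then

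$$
\max_a\Big\{n\,a(\theta)-\sum_i\phi(a(x_i))\Big\}=\frac n2\|\theta-\bar x\|_{\hat\Sigma}^2 .
$$

We modify the left side in two ways. Each summand is clipped from below, and the maximizer may discard $t$ records. Discarded records are marked by Boolean variables $w_i$, which we relax as follows.

**Definition 3.1.** Consider polynomials in $(w,a)$ of degree at most $4$ in $w$ and at most $2$ in $a$, modulo $w_i^2=w_i$. Put $W=\sum_iw_i$. For an integer $t\ge1$, let $\mathcal P_t$ be the set of linear functionals $\tilde{\mathbb E}$ on these polynomials such that:

- (P1) $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\|a\|^2\le B^2$;
- (P2) $\tilde{\mathbb E}f^2\ge0$ whenever $f$ has degree at most $2$ in $w$ and at most $1$ in $a$;
- (P3) $\tilde{\mathbb E}[W^2q^2]\le t^2\,\tilde{\mathbb E}q^2$ for every affine function $q$ of $a$.

Let $\Theta=\{\theta:\|\theta\|\le4B\}$. Given a clipping threshold $b>0$ and an inverse temperature $\gamma>0$, define

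$$
s_t(\theta;X)=\max_{\tilde{\mathbb E}\in\mathcal P_t}\Big\{n\,\tilde{\mathbb E}a(\theta)-\sum_{i=1}^n\max\big(\tilde{\mathbb E}[(1-w_i)\phi(a(x_i))],-b\big)\Big\},
\qquad
Z_t(X)=\int_\Theta e^{-\gamma s_t(\theta;X)}d\theta .
$$

The algorithm uses the grid $\mathcal G=n^{-2}\mathbb Z^d\cap[-4B,4B]^d$ and the parameters

$$
\varepsilon_0=\frac\varepsilon4,\qquad
\varepsilon_1=\frac{\varepsilon_0}{40},\qquad
\delta_0=\frac{\varepsilon\beta}{200}\max\Big\{\delta,\frac1{|\mathcal G|}\Big\},\qquad
k=\Big\lceil\frac{2\log(1/\delta_0)}{\varepsilon_0}\Big\rceil .
$$

**Algorithm 1** (DP-Trim)

1. Compute $\hat Z_1,\dots,\hat Z_{3k}$ such that $|\log(\hat Z_t/Z_t)|\le\varepsilon_1$ for all $t$, except with probability $\delta_0$.
2. Let $\mathrm{gap}$ be the largest $j\in\{0,\dots,k-1\}$ with $\log(\hat Z_{k-j}/\hat Z_{2k+j})\le6\varepsilon_1(3k-j)$. If there is none, let $\mathrm{gap}=-1$.
3. If $\mathrm{gap}+\mathrm{Lap}(1/\varepsilon_0)<k/2$, set $\theta=0$ and go to step 5.
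4. Draw $t\in\{k,\dots,2k\}$ with probability proportional to $e^{\varepsilon_0t}\hat Z_t$. Draw $\theta$ from the density $e^{-\gamma s_t}/Z_t$ on $\Theta$, up to total variation $\delta_0$.
5. With probability $1-\beta/4$, return the point of $\mathcal G$ nearest to $\theta$. Otherwise return a uniform point of $\mathcal G$.

**Proposition 3.1.** *If $\gamma b\le\varepsilon_1$, then Algorithm 1 is $(\varepsilon,\delta)$-DP, including when $\delta=0$. Its running time is polynomial in $n,d,k$ and the bit length of the data and parameters.*

Appendix B contains the proof. To state the accuracy guarantee, put

$$
N_1=\frac d{\alpha^2}+\frac d{\alpha\varepsilon},\qquad
N_2=\Big(\frac{dL}\varepsilon\Big)^{2/3},\qquad
N_3=\Big(\frac{d^6L^2}{\varepsilon^6\alpha^8}\Big)^{1/7},\qquad
N_4=\frac{(d^2L)^{1/3}}{\varepsilon\,\alpha^{4/3}} .
$$

**Theorem 3.1.** *There are absolute constants $C_1,C_2,C_3$ with the following property. Set*

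$$
\lambda=(C_1\ell)^{C_1}\big(d+\sqrt k\,(nd^2+n^2)^{1/4}\big),\quad
\Gamma=C_2d\ell,\quad
r=\frac\alpha{C_2\ell},\quad
\gamma=\frac\Gamma{nr^2},\quad
b=r\sqrt{\frac\Gamma d}+\frac\lambda n .
$$

*If $n\ge(C_3\ell)^{C_3}(N_1+N_2+N_3+N_4)$, then Algorithm 1 is $(\varepsilon,\delta)$-DP and runs in polynomial time. Under Assumption 1, its output satisfies $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability at least $1-\beta$.*

**Theorem 3.2.** *Suppose Assumption 2 holds, and fix $\nu>0$. Let $d\to\infty$ with $B=d^4$ and $1/\alpha,1/\varepsilon\le d^{O(1)}$. Suppose $N_*:=\max\{N_2,N_3\}\ge d^{2\nu}N_1$. Then no polynomial-time $(\varepsilon,\delta)$-DP algorithm with at most $d^{-2\nu}N_*$ samples attains $\|\hat\mu-\mu\|_\Sigma\le\alpha$ with probability $2/3$ for every distribution in Assumption 1.*

The theorems are proved in Appendices C and D.

Direct calculation gives $N_4=N_3^{7/9}(d/\alpha^2)^{2/9}\big(L/(d^2\varepsilon^3)\big)^{1/9}$. Hence $N_4\le N_1+N_3$ when $\varepsilon\ge d^{-1/3}$. Moreover, $N_1$ samples are necessary up to logarithms regardless of running time, even for $\Sigma=I$, once $\delta$ is below a suitable inverse polynomial (Kamath et al., 2019). These two facts combine with the theorems as follows.

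**Corollary 3.1.** *Let $\varepsilon\ge d^{-1/3}$, $\alpha\ge d^{-O(1)}$, $d^4\le B\le d^{O(1)}$ and $\beta=1/3$. Let $\delta\ge0$ be at most a sufficiently small inverse polynomial in $d$. Under Assumption 2, the polynomial-time sample complexity is $N_1+N_2+N_3$, up to a factor $d^\nu$ for every fixed $\nu>0$.*

**Remark 3.1.** For constant $\alpha$ and $\varepsilon$ there are three regimes. Logarithmic factors are omitted.

| Range of $\delta$ | Unrestricted time | Previous polynomial time | This paper |
|---|---|---|---|
| $\log(1/\delta)\le\sqrt d$ | $d$ | $d\log(1/\delta)$ | $d$ |
| $\sqrt d\le\log(1/\delta)\le d$ | $d$ | $d\log(1/\delta)$ | $(d\log(1/\delta))^{2/3}$ |
| $\log(1/\delta)\ge d$, or $\delta=0$ | $d$ | $d^2$ | $d^{4/3}$ |

**Remark 3.2.** The terms $N_2$ and $N_3$ are separate barriers. The first is the cost of reaching constant error, and the second is an additional cost of high accuracy. For example, take $\delta=0$ and $\alpha=\varepsilon=d^{-1/4}$. Then $N_1\asymp N_2=d^{3/2}$, while $N_3=d^{23/14}$. The best previous efficient bound in this case is $d^{5/2}$.

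**Remark 3.3.** Some earlier estimators have properties that ours lacks. That of Brown et al. (2023) needs no bound $B$ and covers sub-Gaussian data. That of Anderson et al. (2025) tolerates a constant fraction of outliers and has a better dependence on $\log(1/\beta)$.

## 4 Conclusion

We have given a polynomial-time covariance-aware mean estimator for the whole range from approximate to pure privacy. Its guarantees are unconditional. Under a planted vector hypothesis, its sample complexity is optimal up to $d^{o(1)}$ for $\varepsilon\ge d^{-1/3}$. For smaller $\varepsilon$ both theorems remain valid, but $N_4$ can dominate and we have no matching lower bound for it. Closing that gap, and deriving Assumption 2 from a more established hypothesis, remain open.

## Appendix A. Cited Results

We use standard Gaussian tail, isoperimetric and singular value bounds, together with the following three results.

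**Fact A.1** (Lovász and Vempala, 2006). Let $f$ be convex and $G$-Lipschitz on a ball of radius $R$ in $\mathbb R^d$, and given by an evaluation oracle. One can estimate $\int e^{-f}$ within a factor $e^{\pm\varepsilon_1}$ with failure probability $\delta_0$. One can also sample from the density proportional to $e^{-f}$ within total variation $\delta_0$. Both take time polynomial in $d$, $1/\varepsilon_1$, $\log(1/\delta_0)$ and $\log(2+GR)$.

**Fact A.2** (Chen et al., 2012, Theorem A.1). Let $V_i$ be independent random positive semidefinite $D\times D$ matrices, with $D\ge3$. For $q\ge1$ and $q'\ge\max\{q,2\log D\}$,

$$
\Big(\mathbb E\Big\|\sum_iV_i\Big\|^q\Big)^{1/(2q)}\le\Big\|\sum_i\mathbb EV_i\Big\|^{1/2}+2\sqrt{eq'}\,\big(\mathbb E\max_i\|V_i\|^q\big)^{1/(2q)}.
$$

**Fact A.3** (Bakry–Émery criterion; Bakry et al., 2014). Let $v$ have density proportional to $e^{f}$ on the unit sphere of $\mathbb R^d$. Suppose the spherical Hessian of $f$ is at most $d-2-\kappa$ for some $\kappa>0$. Then every $1$-Lipschitz function of $v$ exceeds its mean by $u$ with probability at most $e^{-\kappa u^2/2}$.

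## Appendix B. Proof of Proposition 3.1

Let $q$ be affine in $a$. By (P2), $\tilde{\mathbb E}$ satisfies the Cauchy–Schwarz inequality on polynomials of degree at most $2$ in $w$ and $1$ in $a$. Every $\tilde{\mathbb E}\in\mathcal P_t$ therefore satisfies, for all $i,j$ (possibly equal),

$$
\tilde{\mathbb E}[w_iw_jq^2]=\tilde{\mathbb E}[(w_iw_jq)^2]\ge0,\qquad
\tilde{\mathbb E}[Wq^2]\le t\,\tilde{\mathbb E}q^2 .\tag{4}
$$

**Neighboring scores.** Let $X,X'$ differ in record $i$. Given $\tilde{\mathbb E}\in\mathcal P_t$, define $\tilde{\mathbb E}'f=\tilde{\mathbb E}[f|_{w_i=1}]$. This substitution preserves (P1) and (P2), and it sends $W$ to $W'=W+1-w_i$. Since $(W+1)^2-W'^2=w_i(2W+1)$, (4) gives

$$
\tilde{\mathbb E}'[W^2q^2]\le\tilde{\mathbb E}[(W+1)^2q^2]\le(t+1)^2\,\tilde{\mathbb E}'q^2 .
$$

Thus $\tilde{\mathbb E}'\in\mathcal P_{t+1}$. The $i$th summand of the score changes from a value at least $-b$ to $0$, and the other terms do not change. Hence $s_{t+1}(\theta;X')\ge s_t(\theta;X)-b$, so

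$$
e^{-\gamma s_{t+1}(\theta;X')}\le e^{\varepsilon_1}e^{-\gamma s_t(\theta;X)},\qquad
Z_{t+1}(X')\le e^{\varepsilon_1}Z_t(X).\tag{5}
$$

The same holds with $X$ and $X'$ exchanged. Also, $Z_t$ is nonincreasing in $t$ because $\mathcal P_t\subseteq\mathcal P_{t+1}$.

**The test.** For now, fix any accurate estimates $\hat Z_t(X)$ and $\hat Z_t(X')$, and suppose that step 4 samples exactly. For $j\ge1$, (5) and the four estimation errors give

$$
\log\frac{\hat Z_{k-j+1}(X')}{\hat Z_{2k+j-1}(X')}\le\log\frac{\hat Z_{k-j}(X)}{\hat Z_{2k+j}(X)}+6\varepsilon_1 .
$$

So the two values of $\mathrm{gap}$ differ by at most $1$. The probability of each outcome of step 3 therefore changes by a factor at most $e^{\varepsilon_0}$.

Call a dataset *safe* if $Z_k\le e^{\varepsilon_0k/2}Z_{2k}$. If $\mathrm{gap}\ge0$, monotonicity gives $\log(Z_k/Z_{2k})\le18k\varepsilon_1+2\varepsilon_1\le\varepsilon_0k/2$, so the dataset is safe. If $X$ or $X'$ is unsafe, both gaps are therefore at most $0$. Both runs then set $\theta=0$ except with probability $\delta_0$.

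**The sample.** Suppose both datasets are safe, and put $f_X=\sum_{t=k}^{2k}e^{\varepsilon_0t-\gamma s_t(\cdot;X)}$. The term $t=k$ carries at most a fraction $e^{-\varepsilon_0k/2}\le\delta_0$ of $\int f_X$. Applying (5) to the other terms gives

$$
\int_Ef_X\le e^{\varepsilon_0+\varepsilon_1}\int_Ef_{X'}+\delta_0\int f_X,
\qquad
\int f_{X'}\le\frac{e^{\varepsilon_0+\varepsilon_1}}{1-\delta_0}\int f_X .
$$

The law $Q_X$ produced in step 4 is pointwise within $e^{\pm2\varepsilon_1}$ of $f_X/\int f_X$. Therefore

$$
Q_X(E)\le\frac{e^{2\varepsilon_0+6\varepsilon_1}}{1-\delta_0}Q_{X'}(E)+2\delta_0\le e^{3\varepsilon_0}Q_{X'}(E)+2\delta_0 .
$$

In both cases, $\theta$ satisfies the $(\varepsilon,2\delta_0)$ privacy inequality. The inequality holds for every pair of accurate estimates, so it survives averaging over them. Inaccurate estimates and inexact sampling change each law by at most $2\delta_0$ in total variation. Steps 1–4 are thus $(\varepsilon,10\delta_0)$-DP.

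**The output.** If $\delta\ge1/|\mathcal G|$, then $10\delta_0\le\delta$, and step 5 is post-processing. Otherwise $10\delta_0\le(e^\varepsilon-1)\beta/(4|\mathcal G|)$. Step 5 adds mass $\beta/(4|\mathcal G|)$ to each grid point, which absorbs the additive term at that point. By this standard mixing argument, the output is $(\varepsilon,0)$-DP.

**Running time.** The set $\mathcal P_t$ is defined by linear matrix inequalities of polynomial size. Every monomial in $w$ is idempotent, so (P1) and (P2) bound all moments by $B^2$.

For an interior point, take independent $w_i\sim\mathrm{Bernoulli}(1/(4n))$ and $a_j$ uniform on $\{\pm1/(2d+2)\}$. This distribution satisfies all the inequalities with inverse-polynomial slack. The objective is concave in $\tilde{\mathbb E}$, so the ellipsoid method evaluates $s_t$ in time polynomial in the number of digits requested.

Finally, $s_t$ is a maximum of affine functions of $\theta$ with slopes at most $nB$. It is therefore convex and Lipschitz, and Fact A.1 implements steps 1 and 4. ∎

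## Appendix C. Proof of Theorem 3.1

The proof has three parts. We bound $s_1$ from below using explicit affine functions. We bound $s_{3k}$ from above using the certificate of Lemma E.1. Both bounds are close to the same quadratic, which shows that the test passes and the sample is accurate.

**Parameters.** Since $\log|\mathcal G|\lesssim d\ell$, we have $k\lesssim\ell L/\varepsilon$. For large $C_2$, and then large $C_3$, the sample size condition gives

$$
\lambda\le n/8,\qquad b\le1/4,\qquad \Gamma/(2b)\le n/8,\qquad \gamma b\le\varepsilon_1 .\tag{6}
$$

To check this, ignore powers of $\ell$. The first inequality needs $n\ge d+k+(dk)^{2/3}$, and the second follows from it and the choice of $r$. The third needs $n\ge d/\alpha$. The fourth needs $n\ge d/(\alpha\varepsilon)$ and $d\lambda\le\varepsilon\alpha^2n^2$. Writing $\lambda\lessapprox d+k^{1/2}n^{1/4}d^{1/2}+(kn)^{1/2}$, the three terms require $n\ge d/(\alpha\sqrt\varepsilon)$, $n\ge N_3$ and $n\ge N_4$, respectively.

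Privacy and running time now follow from Proposition 3.1.

**The good event.** Put $z_i=\hat\Sigma^{-1/2}(x_i-\bar x)$, so that $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=nI$. With probability at least $1-\beta/4$, the following hold.

- (G1) $\|\bar x-\mu\|_\Sigma\le\alpha/4$ and $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$.
- (G2) $\|\sum_{i\in S}z_iz_i^\top\|\le\Gamma$ whenever $|S|\le d$.
- (G3) For all $\tilde{\mathbb E}\in\mathcal P_{3k}$ and all vectors $q=(q_0,q')$ of $d+1$ affine functions of $a$,
$$
\sum_i\tilde{\mathbb E}\big[w_i(q_0+\langle q',z_i\rangle)^2\big]\le\lambda\,\tilde{\mathbb E}\|q\|^2 .
$$

Property (G1) is standard. On that event, $z_i=O(g_i-\bar g)$, where $g_i=\Sigma^{-1/2}(x_i-\mu)$, $\|O\|\le\sqrt2$ and $\|\bar g\|\le1$. Property (G2) then follows from the tail bound for the norm of a Gaussian matrix and a union bound over $n^d$ subsets. For (G3), bound the square by $2(q_0-\langle O^\top q',\bar g\rangle)^2+2\langle O^\top q',g_i\rangle^2$. Apply (4) to the first term and Lemma E.1 to the second.

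Fix a dataset in this event. We use the coordinates $\zeta=\hat\Sigma^{-1/2}(\theta-\bar x)$ and omit the Jacobian, which cancels in every ratio. By (G1), $\Theta$ contains $\{\|\zeta\|\le r\}$. Define

$$
K=\{\zeta:|\langle\zeta,z_i\rangle|\le b/2\text{ for all }i\}.
$$

**Lower bound on $s_1$.** For $\|v\|\le r$, take the point mass at $w=0$ and $a(x)=\langle v,\hat\Sigma^{-1/2}(x-\bar x)\rangle$. It belongs to $\mathcal P_1$, because $\|\bar x\|\le2B$, $\hat\Sigma\succeq I/2$ and $r\le1/8$.

Put $u_i=\langle v,z_i\rangle$. Then $\sum_i\phi(u_i)=n\|v\|^2/2$. Since $\phi(u)\ge-|u|$, clipping increases this sum by at most $\sum_i(|u_i|-b)_+$.

Fewer than $d$ indices have $|u_i|>b$, by (G2) and $db^2\ge\Gamma r^2$. For such an index and any $v'\in K$,

$$
|u_i|-b\le\frac{(|u_i|-b/2)^2}{2b}\le\frac{\langle v-v',z_i\rangle^2}{2b}.
$$

Summing and using (G2) and (6), we obtain

$$
s_1(\theta)\ge n\langle v,\zeta\rangle-\frac n2\|v\|^2-\frac n8\operatorname{dist}(v,K)^2 .
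$$

Choose $v=\zeta$ if $\|\zeta\|\le r$, and $v=r\zeta/\|\zeta\|$ otherwise. Since $0\in K$,

$$
s_1(\theta)\ge
\begin{cases}
\frac n2\|\zeta\|^2-\frac n8\operatorname{dist}(\zeta,K)^2,&\|\zeta\|\le r,\\[2pt]
\frac38nr\|\zeta\|,&\|\zeta\|>r.
\end{cases}\tag{7}
$$

**Upper bound on $s_{3k}$.** Fix $\zeta\in K$ and $\tilde{\mathbb E}\in\mathcal P_{3k}$. Write

$$
a(x)=q_0+\langle\zeta+q',\hat\Sigma^{-1/2}(x-\bar x)\rangle,
$$

which defines a vector $q=(q_0,q')$ of affine functions of $a$. Expanding gives the polynomial identity

$$
n\,a(\theta)-\sum_i\phi(a(x_i))=\frac n2\|\zeta\|^2-\frac n2\|q\|^2 .
$$

Put $e_i=q_0+\langle q',z_i\rangle$, so that $a(x_i)=\langle\zeta,z_i\rangle+e_i$. Using $|\langle\zeta,z_i\rangle|\le b/2$, the inequality $e_i\le\lambda/n+ne_i^2/(4\lambda)$, and (6),

$$
\phi(a(x_i))\le b+e_i+e_i^2\le2b+\frac n{2\lambda}e_i^2 .
$$

The difference between the two ends is a nonnegative quadratic in $e_i$, and hence a sum of squares of affine functions. By (4), we may multiply the inequality by $w_i$ and apply $\tilde{\mathbb E}$. Summing and using (G3),

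$$
\sum_i\tilde{\mathbb E}[w_i\phi(a(x_i))]\le6kb+\frac n2\tilde{\mathbb E}\|q\|^2 .
$$

Removing the clipping can only increase the score. The terms in $\tilde{\mathbb E}\|q\|^2$ cancel, leaving

$$
s_{3k}(\theta)\le\frac n2\|\zeta\|^2+6kb\qquad(\zeta\in K).\tag{8}
$$

**Comparison with a Gaussian.** Let $\pi=\mathcal N(0,(r^2/\Gamma)I)$. Its density is $e^{-\gamma n\|\zeta\|^2/2}/Z_\star$, with normalizing constant $Z_\star$.

By (G2), each $\langle\zeta,z_i\rangle$ has variance at most $r^2$ under $\pi$. Hence $\pi(K^c)\le2ne^{-C_2\ell/8}\le1/4$. Markov's inequality gives $\pi(\|\zeta\|>r)\le d/\Gamma\le1/4$. So (8) implies

$$
Z_{3k}\ge\tfrac12e^{-6k\varepsilon_1}Z_\star .\tag{9}
$$

Let $D=\sqrt\Gamma\operatorname{dist}(\zeta,K)/r$. Since $\pi(K)\ge1/2$, Gaussian isoperimetry gives $\pi(D>u)\le e^{-u^2/2}$, and thus $\mathbb E_\pi e^{D^2/8}\le4/3$. By (7), the ball $\|\zeta\|\le r$ contributes at most $\frac43Z_\star$ to $Z_1$. For its complement,

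$$
\int_{\|\zeta\|>r}e^{-\gamma s_1}
\le e^{-\Gamma/4}\int e^{-\Gamma\|\zeta\|_1/(8r\sqrt d)}d\zeta
=e^{-\Gamma/4}\Big(\frac{16r\sqrt d}\Gamma\Big)^d
\le e^{-\Gamma/4}Z_\star,\tag{10}
$$

where the last step uses $\Gamma\ge41d$. In particular, $Z_1\le2Z_\star$.

**Accuracy.** We have $6k\varepsilon_1\ge0.3\log(1/\delta_0)\ge\log4$. With accurate estimates, therefore,

$$
\log(\hat Z_1/\hat Z_{3k-1})\le\log4+6k\varepsilon_1+2\varepsilon_1\le6\varepsilon_1(2k+1).
$$

Thus $\mathrm{gap}=k-1$, and the test passes except with probability $\delta_0$.

For every level $t$ in step 4, we have $s_t\ge s_1$ and $Z_t\ge Z_{3k}$. By (9) and (10), an exact sample has $\|\zeta\|>r$ with probability at most $2e^{6k\varepsilon_1-\Gamma/4}$. This is at most $\beta/8$ for large $C_2$, because $k\varepsilon_1\lesssim d\ell$.

If $\|\zeta\|\le r$, the rounded output has error at most $\alpha/4+\sqrt2\,r+\sqrt d/n^2\le\alpha$. The total failure probability is at most $\beta/4+\beta/4+\beta/8+3\delta_0\le\beta$. ∎

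## Appendix D. Proof of Theorem 3.2

Suppose such an algorithm $\mathcal A$ exists. We build a test that contradicts Assumption 2.

The test applies a random affine embedding to its samples and runs $\mathcal A$. It knows the Gaussian that the data would follow under the null law, so it can check the accuracy of the answer. Under the planted law, privacy forces any accurate answer to be correlated with $v$. A second batch of samples detects this correlation.

**Parameters.** Giving $\mathcal A$ extra records to ignore, we choose $n$ and $m$ as follows.

- *Case 1: $N_3<d^\nu N_2$.* Take $n=\lceil d^{-\nu}N_2\rceil\ge N_1$ and $m=\lfloor d/2\rfloor$.
- *Case 2: $N_3\ge d^\nu N_2$.* Take $n=\lceil d^{-\nu}N_3\rceil\ge\max\{N_1,N_2\}$ and $m=d$.

In both cases $n\ge d^{-2\nu}N_*$. Set $N=2n$, $k_0=L/(256\varepsilon)$ and $\eta=k_0/n\le1/256$. In Case 1 take $p=1$. In Case 2 choose $p$ so that $\Delta=\alpha\sqrt{L/d}$. We claim that

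$$
L^2\gtrsim d^{1+3\nu},\qquad
n\eta^2\gtrsim d^{3\nu},\qquad
\frac{np^4}{\eta^2}\lesssim d^{2-3\nu},\qquad
\sqrt n\,\Big(\frac\Delta\alpha\Big)^4\frac{p^2}\eta\gtrsim d^{3\nu/2}.\tag{11}
$$

The middle two inequalities give (3) for large $d$.

In Case 1, $n^3\asymp d^{2-3\nu}k_0^2$, which is the third inequality. Together with $n\ge d/\varepsilon$, it gives the first. Then $n\eta^2\asymp d^\nu(k_0^2/d)^{2/3}$ gives the second. By (2) and $\alpha\le1$, the last expression in (11) is $\gtrsim\sqrt{n\eta^2}$.

In Case 2, we use the identities

$$
N_3^7=N_2^3\Big(\frac d{\alpha^2\varepsilon}\Big)^4
=\Big(\frac d{\alpha\varepsilon}\Big)^6\frac d{\alpha^2}\cdot\frac{L^2}d
=\Big(\frac d{\alpha^2}\Big)^4\Big(\frac L\varepsilon\Big)^6\Big(\frac d{L^2}\Big)^2 .
$$

Since $N_3\asymp d^\nu n$ and $n\ge\max\{N_1,N_2\}$, they give in turn

$$
n\alpha^2\varepsilon/d\lesssim d^{-7\nu/4},\qquad L^2\gtrsim d^{1+7\nu},\qquad n\lesssim k_0^2d^{-7\nu}.
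$$

The last two give the first two inequalities of (11). By (2), $p\asymp n\alpha^2\varepsilon/d=o(1)$, so the choice of $p$ is valid. Next, $np^4/\eta^2\asymp d^2(n/N_3)^7\asymp d^{2-7\nu}$. The last expression in (11) is then $\asymp(L/d)^2d^{1-7\nu/2}\gtrsim d^{7\nu/2}$. This proves the claim.

**The embeddings.** In each case we map $y_1,\dots,y_n$ to a dataset $X=(x_i)$. We run $\mathcal A$ on $dX$ and divide its answer by $d$.

*Case 1.* Put $m'=d-m$ and $\tau=25/\Delta$. Draw $H\in\mathbb R^{m'\times m}$ and $s\in\mathbb R^{m'}$ with independent $\mathcal N(0,\tau^2)$ entries, and draw $g_i'\sim\mathcal N(0,I_{m'})$. Set

$$
x_i=(y_i,\ g_i'+Hy_i+s).
$$

Write the answer as $(u,u')$. Let $\mathsf{Acc}$ be the event $\|u\|^2+\|u'-s-Hu\|^2\le\alpha^2$.

*Case 2.* Draw a standard Gaussian $d\times d$ matrix $G$ and $s\sim\mathcal N(0,d^4I)$. Set

$$
x_i=G^{-1}y_i+s.
$$

For the answer $\hat\mu$, put $u=G(\hat\mu-s)$. Let $\mathsf{Acc}$ be the event $\|u\|\le\alpha$.

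Under the null law, and given the embedding parameters, the records are i.i.d. Gaussian. The event $\mathsf{Acc}$ says exactly that the Mahalanobis error is at most $\alpha$.

We check the range condition. In Case 1, (2) and (11) give $\tau\lesssim d^{1/4}$, so $\|H\|,\|s\|\le d-1$ with probability $1-o(1)$. In Case 2, $\|G\|,\|G^{-1}\|\le d$ and $\|s\|\le d^3$ with probability $1-o(1)$. On these events, $dX$ satisfies Assumption 1 with $B=d^4$. Therefore

$$
\Pr_{\rm null}[\mathsf{Acc}]\ge2/3-o(1).\tag{12}
$$

**Accurate answers reveal $v$.** Now consider the planted law, and define

$$
\mathsf{Bad}=\mathsf{Acc}\cap\{|\langle u,v\rangle|\le\Delta/2\}.
$$

Let $X^0$ be the dataset obtained by replacing every $\xi_i$ by $-\Delta$, keeping all other randomness. Write $\Pr_0$ for probability when $\mathcal A$ is run on $dX^0$. We show that

$$
\Pr_0[\mathsf{Bad}\cap\mathcal R]\le2e^{-L/64}\tag{13}
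$$

for an event $\mathcal R$ of probability $1-o(1)$ that does not involve the coins of $\mathcal A$.

*Case 1.* Here $S_v=I-vv^\top$. With $s_0=s-\Delta Hv$,

$$
x_i^0=(S_vg_i-\Delta v,\ g_i'+HS_vg_i+s_0).
$$

Condition on $v$, $HS_v$, $s_0$, all $g_i,g_i'$, and the coins of $\mathcal A$. This fixes $(u,u')$. Given $v$, the vector $Hv$ is independent of $HS_v$. Its conditional law is therefore Gaussian with covariance $\frac{\tau^2}{1+\Delta^2}I\succeq\frac{\tau^2}2I$. We have

$$
u'-s-Hu=(u'-s_0-HS_vu)-(\Delta+\langle u,v\rangle)Hv .
$$

If $|\langle u,v\rangle|\le\Delta/2$, this vector has independent Gaussian coordinates of variance at least $\Delta^2\tau^2/8$. They all lie in $[-1,1]$ with probability at most $(3/25)^{m'}\le e^{-d}$. This proves (13), with $\mathcal R$ the whole space.

*Case 2.* Put $G_0=S_v^{-1}G$, $\Delta'=\Delta/\sqrt{1-p}$ and $s_0=s-\Delta'G_0^{-1}v$. Then $x_i^0=G_0^{-1}g_i+s_0$. Given $(G_0,s_0)$, the vector $\omega=G_0(\hat\mu-s_0)$ is therefore independent of $v$.

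The change of variables from $(G,s)$ to $(G_0,s_0)$ has a Jacobian that does not depend on $v$. Since $S_v^2=I-pvv^\top$, the posterior density of $v$ on the sphere is proportional to

$$
\exp\Big(\frac p2\|G_0^\top v\|^2\Big)\exp\Big(-\frac{\|s_0+\Delta'G_0^{-1}v\|^2}{2d^4}\Big).
$$

Let $\mathcal R=\{\|G_0\|\le3\sqrt d,\ \|G_0^{-1}\|\le d,\ \|s_0\|\le2d^{5/2}\}$, which has probability $1-o(1)$. On $\mathcal R$, the second factor varies over the sphere by a factor $1+o(1)$.

The first factor is even in $v$, so linear functions have mean zero under it. Its logarithm has spherical Hessian at most $p\|G_0\|^2=o(d)$. By Fact A.3 with $\kappa=d/2$, every fixed unit vector $e$ satisfies

$$
\Pr[\langle e,v\rangle\ge t\mid G_0,s_0]\le2e^{-dt^2/4}\qquad\text{on }\mathcal R .
$$

Now $u=S_v\omega-\Delta v$ and $\Delta\le\alpha$. So $\mathsf{Bad}$ implies both $\sqrt{1-p}\,\langle\omega,v\rangle\ge\Delta/2$ and $\sqrt{1-p}\,\|\omega\|\le2\alpha$. It follows that

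$$
\langle\omega/\|\omega\|,v\rangle\ge\frac\Delta{4\alpha}=\frac14\sqrt{\frac Ld},
$$

which proves (13).

In both cases, $X$ and $X^0$ differ in a $\mathrm{Binomial}(n,\eta)$ number of records. This number is at most $2k_0$ with probability $1-o(1)$. Condition on everything except the coins of $\mathcal A$, apply (1), and average. This gives

$$
\Pr_{\rm planted}[\mathsf{Bad}]\le o(1)+e^{L/128}\big(2e^{-L/64}+2k_0\delta\big)=o(1),\tag{14}
$$

because $\delta\le e^{-L}$, $L\ge\sqrt d$ and $k_0\le d^{O(1)}$.

**The test.** Let $\hat u=u/\|u\|$, or any fixed unit vector if $u=0$. With $\mathrm{He}_4(x)=x^4-6x^2+3$, compute

$$
U=\frac1{\sqrt n}\sum_{i=n+1}^{2n}\mathrm{He}_4(\langle y_i,\hat u\rangle).
$$

Answer "null" exactly when $\mathsf{Acc}$ holds and $U\le\log d$.

Under the null law, $U$ has mean $0$ and variance $24$. By (12), the test answers "null" with probability at least $2/3-o(1)$.

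Under the planted law, condition on $v$ and the first batch together with its answer, and put $\rho=\langle\hat u,v\rangle$. On $\mathsf{Acc}\setminus\mathsf{Bad}$ we have $|\rho|\ge\Delta/(2\alpha)$. Each $\langle y_i,\hat u\rangle$ in the second batch is $\rho\xi_i$ plus an independent Gaussian, and has variance $1$. Hence

$$
\mathbb EU=\sqrt n\,\rho^4(\mathbb E\xi^4-3p^2)\ge\tfrac12\sqrt n\,\rho^4\eta M^4,\qquad
\operatorname{Var}U\lesssim1+\rho^8\eta M^8 .
$$

Here we used $\mathbb E\xi^4\ge\eta M^4$ and $3p^2\le12\eta^2M^4$. By (2) and (11), $\mathbb EU\gtrsim d^{3\nu/2}$. Moreover,

$$
\frac{\operatorname{Var}U}{(\mathbb EU)^2}\lesssim\frac1{(\mathbb EU)^2}+\frac1{n\eta}=o(1).
$$

By Chebyshev's inequality and (14), the test answers "null" with probability $o(1)$. Its advantage is at least $2/3-o(1)$, contradicting Assumption 2. ∎

## Appendix E. Supporting Lemmas

Let $n\ge\max\{d,3\}$, let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,I_d)$, and put $Y_i=g_ig_i^\top-I$.

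**Lemma E.1** (Sparse singular value certificate). *With probability at least $1-\beta/8$, the following holds for all $1\le t\le n$, all $\tilde{\mathbb E}\in\mathcal P_t$ and all vectors $q$ of $d$ affine functions of $a$:*

$$
\sum_i\tilde{\mathbb E}[w_i\langle g_i,q\rangle^2]\lessapprox\big(d+\sqrt t\,(nd^2+n^2)^{1/4}\big)\,\tilde{\mathbb E}\|q\|^2 .
$$

**Lemma E.2** (Norm bounds). *Define matrices $R$ and $T^{(h)}$, for $h\le n$, by*

$$
R_{(i,i'),(j,j')}=\operatorname{tr}(Y_iY_jY_{i'}Y_{j'}),\qquad
T^{(h)}_{ij}=\operatorname{tr}(Y_iY_h^2Y_j)+\operatorname{tr}(Y_hY_iY_hY_j).
$$

*An entry is set to zero unless $i,i',j,j'$ (respectively $h,i,j$) are distinct. With probability at least $1-\beta/8$, for all $h$ and all $i\ne j$,*

$$
\|g_i\|^2\lessapprox d,\qquad
\|Y_iY_j\|_F^2\lessapprox d^3,\qquad
\|T^{(h)}\|\lessapprox nd^2,\qquad
\|R\|\lessapprox nd^2+n^2 .
$$

## Appendix F. Proof of Supporting Lemmas

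### F.1 Proof of Lemma E.1

Work on the event of Lemma E.2. Put

$$
A=\sum_iw_iY_i,\qquad
F=\sum_{i\ne j}w_iw_jY_iY_j,\qquad
P=\tilde{\mathbb E}\|q\|^2,\qquad
Q=\sum_i\tilde{\mathbb E}[w_i\langle g_i,q\rangle^2].
$$

The matrix $F$ is symmetric. Grouping the terms of $\operatorname{tr}F^2$ by their number of distinct indices gives

$$
\|F\|_F^2=\sum R_{(i,i'),(j,j')}w_iw_{i'}w_jw_{j'}
+2\sum_h\sum_{i,j}T^{(h)}_{ij}w_hw_iw_j
+\sum_{i\ne j}c_{ij}w_iw_j,
$$

where $|c_{ij}|\le2\|Y_iY_j\|_F^2$.

Multiply by $\|q\|^2$ and apply $\tilde{\mathbb E}$. The matrix with entries $\tilde{\mathbb E}[w_iw_{i'}w_jw_{j'}\|q\|^2]$, indexed by pairs $(i,i')$ and $(j,j')$, is positive semidefinite by (P2). Its trace is $\tilde{\mathbb E}[W^2\|q\|^2]\le t^2P$.

The first sum is the inner product of this matrix with $R$. The second is its inner product with the block diagonal matrix with blocks $2T^{(h)}$. The third is its inner product with a diagonal matrix. Each inner product is at most the operator norm times the trace. Since $d\le n$,

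$$
\tilde{\mathbb E}[\|F\|_F^2\|q\|^2]\le\Phi^2P,\qquad\text{where }\Phi^2\lessapprox t^2(nd^2+n^2).
$$

Lagrange's identity states that

$$
\|F\|_F^2\|q\|^2-\|Fq\|^2=\tfrac12\sum_{x,y,z\le d}(F_{xy}q_z-F_{xz}q_y)^2 .
$$

By (P2), $\tilde{\mathbb E}\|Fq\|^2\le\Phi^2P$. Cauchy–Schwarz then gives $\tilde{\mathbb E}[q^\top Fq]\le\Phi P$.

Next, $A^2=F+\sum_iw_iY_i^2$ and $Y_i^2=(\|g_i\|^2-2)g_ig_i^\top+I$. With $g_*=\max_i\|g_i\|^2$, (4) gives

$$
\tilde{\mathbb E}\|Aq\|^2\le\Phi P+g_*Q+tP,\qquad
\tilde{\mathbb E}[q^\top Aq]\ge Q-tP .
$$

Another application of Cauchy–Schwarz yields $(Q-tP)_+^2\le P(\Phi P+g_*Q+tP)$. Solving for $Q$ gives $Q\lesssim(t+g_*+\sqrt\Phi)P$. The lemma follows because $t\le\sqrt{tn}$. ∎

### F.2 Proof of Lemma E.2

For a random matrix or scalar $V$, write $\|V\|_\star=(\mathbb E\|V\|^{10\ell})^{1/(10\ell)}$. Markov's inequality gives $\|V\|\le e\|V\|_\star$ except with probability $e^{-10\ell}$. We need only $O(n^2)$ such events, so it suffices to bound these moment norms.

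For $i\ne j$, Gaussian moment bounds give $\|g_i\|^2\lessapprox d$ and $|\langle g_i,g_j\rangle|\lessapprox\sqrt d$ in every moment of order $O(\ell)$. In the same sense, expanding the products gives

$$
\|Y_i\|_F\lessapprox d,\qquad
\|Y_iY_j\|_F\lessapprox d^{3/2},\qquad
\|Y_ig_j\|\lessapprox d,\qquad
|g_j^\top Y_ig_j|\lessapprox d.\tag{15}
$$

**A stacking inequality.** Let $\Psi$ be a linear map from $d\times d$ matrices to matrices with at most $n^4$ rows and columns. Let $E_1,\dots,E_{d^2}$ be the matrix units, and let $e_i$ denote standard basis vectors.

Every matrix $H$ satisfies $\mathbb E\langle H,Y_1\rangle^2\le2\|H\|_F^2$. Applying this to each coordinate of $\Psi(Y_1)x$, for an arbitrary vector $x$, gives

$$
\mathbb E\,\Psi(Y_1)^\top\Psi(Y_1)\preceq2\sum_j\Psi(E_j)^\top\Psi(E_j).
$$

Apply Fact A.2 to $V_i=\Psi(Y_i)^\top\Psi(Y_i)$ with $q=5\ell$, and bound the maximum by the sum. Since $n^{1/(10\ell)}\le e$,

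$$
\Big\|\sum_{i\le n}e_i\otimes\Psi(Y_i)\Big\|_\star
\le\sqrt{2n}\,\Big\|\sum_{j\le d^2}e_j\otimes\Psi(E_j)\Big\|+C\sqrt\ell\,\|\Psi(Y_1)\|_\star .\tag{16}
$$

In the first term, the row index ranges over matrix units instead of samples; we say that it has been *opened*. In the second term, it has been *frozen* at one sample. By transposition, (16) also applies to a column index.

**The matrix $R$.** Assign each sample independently to one of four classes, uniformly at random. Keep only the entries of $R$ whose indices $i,j,i',j'$ lie in classes $1,2,3,4$, respectively. The average of this restricted matrix is $4^{-4}R$.

Each restriction is distributed as a submatrix of the *decoupled* matrix, in which the four indices range over four independent samples of size $n$. It therefore suffices to bound the decoupled matrix.

Apply (16) to each index in turn, conditionally on the other three samples. This produces $16$ terms, one for each set of frozen indices. Each involves a matrix whose norm can be read from

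$$
\operatorname{tr}(A_1A_2A_3A_4)=\sum_{x,y,z,u}(A_1)_{xy}(A_2)_{yz}(A_3)_{zu}(A_4)_{ux},
$$

where $A_1,A_3$ index rows and $A_2,A_4$ index columns. In the table, $Y,Y',Y'',Y'''$ are independent frozen samples. The last column uses (15) and includes a factor $\sqrt n$ for each open index.

| Frozen indices | Remaining matrix, up to transposition and relabeling | Contribution, up to powers of $\ell$ |
|---|---|---|
| none | a permutation matrix | $n^2$ |
| one | $I\otimes\mathrm{vec}(Y)$ | $n^{3/2}d$ |
| two on the same side | $\mathrm{vec}(Y)\otimes\mathrm{vec}(Y')$ | $nd^2$ |
| two on opposite sides | $YY'\otimes I$ | $nd^{3/2}$ |
| three | $\mathrm{vec}(YY'Y'')$ | $n^{1/2}d^{5/2}$ |
| four | $\operatorname{tr}(YY'Y''Y''')$ | $d^3$ |

The last two rows use the bounds $\|YY'\|_F\|Y''\|_F$ and $\|YY'\|_F\|Y''Y'''\|_F$. Since $d\le n$, every contribution is at most $nd^2+n^2$.

**The matrices $T^{(h)}$.** For the first summand, condition on $Y_h$, decouple $i$ and $j$ using two classes, and apply (16) twice. With zero, one and two frozen indices, the resulting terms are, up to powers of $\ell$, at most

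$$
n\|Y_h^2\|,\qquad \sqrt n\,\|YY_h\|_F\|Y_h\|,\qquad \|YY_h\|_F\|Y_hY'\|_F .
$$

By (15), each is $\lessapprox nd^2$.

The second summand equals

$$
(g_h^\top Y_ig_h)(g_h^\top Y_jg_h)-2\langle Y_ig_h,Y_jg_h\rangle+\operatorname{tr}(Y_iY_j).
$$

By (15), its absolute value is $\lessapprox d^2$. An $n\times n$ matrix with such entries has norm $\lessapprox nd^2$. ∎

## Appendix G. Additional Discussion: Evidence for Assumption 2

Let $\mathrm{Adv}_D$ be the largest value of $\mathbb E_{\rm planted}f/\sqrt{\mathbb E_{\rm null}f^2}$ over polynomials $f$ of degree at most $D$. Constant polynomials attain the value $1$.

**Proposition G.1.** *Under (3), $\mathrm{Adv}_D=1+o(1)$ for $D\le m^{\nu/20}$.*

*Proof.* Let $h_j=\mathbb E\,\mathrm{He}_j(\xi+\sqrt{1-p}\,g)/\sqrt{j!}$, where $g\sim\mathcal N(0,1)$ and $\mathrm{He}_j$ is the $j$th Hermite polynomial. The formula of Mao and Wein (2021, Lemma 6.4) states that, for independent uniform unit vectors $v,v'$,

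$$
\mathrm{Adv}_D^2=\sum_{j=0}^D\mathbb E\langle v,v'\rangle^j\sum_{j_1+\dots+j_N=j}\ \prod_{i=1}^Nh_{j_i}^2 .
$$

We have $\mathbb E\langle v,v'\rangle^j\le(D/m)^{j/2}$ for $j\le D$. Moment matching gives $h_1=h_2=h_3=0$. For $j\ge4$, the identity $\mathrm{He}_j(x)=\mathbb E(x+\mathrm ig)^j$ and (2) give

$$
|h_j|\le\big|\mathbb E(\xi+\mathrm i\sqrt p\,g)^j\big|\le\eta\,(CjM)^j .
$$

With $x=C^2D^{5/2}M^2/\sqrt m$, it follows that

$$
\mathrm{Adv}_D^2\le\Big(1+\sum_{j=4}^Dh_j^2(D/m)^{j/2}\Big)^N\le\exp\Big(N\eta^2\sum_{j=4}^Dx^j\Big).
$$

By (2) and (3), $N\eta^2x^4\lesssim D^{10}m^{-\nu}=o(1)$. Since $N\eta^2\ge1$, also $x=o(1)$. The exponent therefore tends to zero. ∎
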